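\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\vr}{\varrho}
\newcommand{\ve}{\varepsilon}
\newcommand{\tvp}{\widetilde\varphi}
\newcommand{\tpsi}{\widetilde\psi}
\newcommand{\TK}{\Theta(K)}
\newcommand{\TBK}{\overline{\Theta(K)}}
\newcommand{\T}{\top}
\newcommand{\sint}{\mathbin{\cdot}}
\newcommand{\cc}[1]{\mathopen{\llbracket}#1\mathclose{\rrbracket}}
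\newcommand{\oc}[1]{\mathopen{\rrbracket}#1\mathclose{\rrbracket}}
\newcommand{\Pb}{\mathrm{P}}

\begin{document}

\title{The Local Structure of Cone-Constrained\\ Markowitz Problems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Czichowsky and Schweizer described the optimal strategy for the continuous-time Markowitz problem under cone constraints, in a general semimartingale model, by two opportunity processes $L^\pm$ and a coupled pair of drift equations. We give a short proof of this description. Its principle is to keep the strategy fixed and to \emph{vary the initial capital}. This turns the submartingale property of the value process directly into a pointwise inequality on the cone. It also shows that $L^\pm$ are lower bounds for the conditional probability that the optimal wealth keeps its sign. We need neither a construction of competing strategies nor any stability property of the admissible ones. As a by-product, the drift equations hold, with an infimum, wherever the left limits of $L^\pm$ are positive, even if no optimal strategy exists.
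\end{abstract}

\section{Introduction}

In the Markowitz problem \cite{M52}, an investor trades so as to balance the expectation of her final wealth against its variance. Rules such as a ban on short sales confine her positions to a closed cone, which may vary with time and state. For constraints of this kind, the problem reduces to a quadratic one: starting from a given capital, steer the final wealth as close to zero as possible in $L^2$.

Czichowsky and Schweizer \cite{CS} analysed this problem for any locally square-integrable price process and for cones that need not be convex. Their main result, Theorem 4.1 with its Corollary 4.2, gives the \emph{local structure} of the solution. The value function is quadratic on each half-line, and its coefficients are two \emph{opportunity processes} $L^\pm$. Up to sign, the drift rates of $L^\pm$ are the minima over the cone of two explicit functions $\fg^\pm$. The optimal position per unit of absolute wealth minimises $\fg^+$ or $\fg^-$, according to the sign of the wealth.

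Much of the work in \cite{CS} goes into building strategies and showing that they are admissible. This is delicate because admissibility is defined by approximation, and it is not preserved in any obvious way under pasting or rescaling. We prove the theorem and its corollary without any such construction. Dynamic programming is done only for square-integrable strategies, where pasting is trivial, and one passage to the limit then covers all admissible strategies.

After that, we exploit that the value process of a given strategy is a submartingale for \emph{every} initial capital. This is used twice. First, letting the capital run through the rationals makes the current wealth run through a dense set, at all times and in all states simultaneously. So the drift of the value process can be read off at wealth $\pm1$, and no strategy has to be steered there. This proves the theorem. Second, adding a small amount to the capital shows that the optimal wealth stays away from zero with conditional probability at least $L^\pm$. Together with a classical fact about predictable sets, this proves the corollary.

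No result of \cite{CS} is used. Apart from textbook semimartingale theory, we only need the Castaing representation of the constraints. The $L^2$-closedness theorem of \cite{CS}, which gives sufficient conditions for an optimiser to exist, and their verification theorem are separate statements that we do not revisit.

Section \ref{sec:pf} fixes the setting. Section \ref{sec:dp} constructs $L^\pm$ and derives the probability bound. The main theorem and its consequences are in Section \ref{sec:ld}, with one application of It\^o's formula postponed to Section \ref{sec:pr}. Section \ref{sec:lit} compares our argument with earlier ones and records what we have borrowed.

\section{Setting and preliminaries}\label{sec:pf}

The setting is that of \cite{CS}. We work on a complete probability space $(\Omega,\F,P)$ with a filtration $(\F_t)_{0\le t\le T}$ under the usual conditions, where $T<\infty$. Stopping times are $[0,T]$-valued, and unexplained notation is as in \cite{JS}. Prices are given by an $\R^d$-valued special semimartingale $S=S_0+M+A$ whose local martingale part $M$ is locally square-integrable. A strategy $\vt$ in the space $\cL(S)$ of predictable $S$-integrable processes and an initial capital $x\in\R$ generate the \emph{wealth}
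\[
V(x,\vt):=x+\vt\sint S .
\]
Integrals are taken over $(0,t]$, so we may always take $\vt_0=0$. Let $\Theta$ be the space of predictable $\vt$ with
\[
\textstyle E\big[\int_0^T\vt^\T d\langle M\rangle\,\vt+\big(\int_0^T|\vt^\T dA|\big)^2\big]<\infty .
\]
For $\vt\in\Theta$, we have $\sup_t|\vt\sint S_t|\in L^2$. We fix stopping times $\tau_n$ increasing stationarily to $T$ such that every bounded predictable process vanishing after $\tau_n$ is in $\Theta$.

The \emph{constraints} are nonempty closed cones $K(\omega,t)\subseteq\R^d$, not necessarily convex. They are predictable, meaning that $\{K\cap G\ne\emptyset\}$ is a predictable set for every closed $G\subseteq\R^d$. By Castaing's theorem \cite[Theorem 1B]{R76}, there are predictable processes $\psi^k$ with
\begin{equation}\label{castaing}
K(\omega,t)=\overline{\{\psi^1_t(\omega),\psi^2_t(\omega),\dots\}}\qquad\text{for all $(\omega,t)$.}
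\end{equation}
The set $\TK$ of $K$-valued elements of $\Theta$ is a cone containing $0$. With $\vp$ and $\vp'$, it contains $\vp\one_D+\vp'\one_{D^c}$ for every predictable set $D$.

A $K$-valued $\vt\in\cL(S)$ is \emph{admissible}, written $\vt\in\TBK$, if there are $\vt^n\in\TK$ such that $\vt^n\sint S_T\to\vt\sint S_T$ in $L^2$ and $\vt^n\sint S_\sigma\to\vt\sint S_\sigma$ in probability for all stopping times $\sigma$. For $x\in\R$ and a stopping time $\tau$, we call $\Pb(x,\tau)$ the problem to
\begin{equation}\label{problem}
\text{minimise $E\big[V_T(x,\vt)^2\big]$ over all $\vt\in\TBK$ with $\vt=0$ on $\cc{0,\tau}$.}
\end{equation}
Outside degenerate cases, the Markowitz problem is solved by multiples of a solution to $\Pb(-1,0)$; see \cite[Lemma 2.1]{CS}. This serves only as motivation.

The following lemma is needed for the corollary, but not for the main theorem. It restates a classical property of Az\'ema's supermartingale; see \cite{A72} and \cite[Chapter IV]{J80}.

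\begin{lemma}\label{azema}
Let $N\subseteq\oc{0,T}$ be a predictable set and $\ell\ge0$ an adapted RCLL process. If
\[
P\big[\text{$N$ does not meet $(s,T]$}\,\big|\,\F_s\big]\ge\ell_s\qquad\text{for all rational $s\in[0,T)$,}
\]
then $\ell_-=0$ on $N$, up to an evanescent set.
\end{lemma}

\begin{proof}
Let $\gamma(\omega):=\sup\{t\mid(\omega,t)\in N\}$, with $\sup\emptyset=0$; this is measurable by completeness. Let $Z$ be the RCLL version of the submartingale $P[\gamma\le t\mid\F_t]$. By assumption, $Z_-\ge\ell_-$ on $\oc{0,T}$. There, $Z_-$ is the predictable projection of $\one_{\oc{\gamma,T}}$, since for a predictable time $\sigma>0$ announced by $(\sigma_n)$ we have $Z_{\sigma-}=\lim_nP[\gamma\le\sigma_n\mid\F_{\sigma_n}]=P[\gamma<\sigma\mid\F_{\sigma-}]$. As $N$ is predictable and disjoint from $\oc{\gamma,T}$, it follows that $\one_NZ_-=0$.
\end{proof}

\section{Dynamic programming}\label{sec:dp}

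The opportunity processes are defined in \cite{CS} by aggregating the random variables
\[
\bar L^\pm(\tau):=\essinf\big\{E[V_T(\pm1,\vt)^2\mid\F_\tau]\;\big|\;\vt\in\TBK,\ \vt=0\text{ on }\cc{0,\tau}\big\}.
\]
We first show that this can be done and that the martingale optimality principle holds.

\begin{prop}\label{mop}
{\bf 1)} There are $[0,1]$-valued RCLL submartingales $L^\pm$ with $L^\pm_T=1$ and $L^\pm_\tau=\bar L^\pm(\tau)$ for all stopping times $\tau$.

{\bf 2)} Set $q_t(y):=(y^+)^2L^+_t+(y^-)^2L^-_t$. For all $x\in\R$ and $\vt\in\TBK$, the value process
\[
J_t(x,\vt):=q_t\big(V_t(x,\vt)\big),\qquad 0\le t\le T,
\]
is a submartingale.

{\bf 3)} If $\tvp$ solves $\Pb(x,\tau)$, then $J(x,\tvp)$ is a martingale on $\cc{\tau,T}$.
\end{prop}

\begin{proof}
For a stopping time $\sigma$, $\xi\in L^2(\F_\sigma)$ and $\vp\in\TK$, put
\[
\Gamma_\sigma(\xi,\vp):=E\Big[\Big(\xi+\int_\sigma^T\vp\,dS\Big)^2\,\Big|\,\F_\sigma\Big],
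\qquad
U_\sigma(\xi):=\essinf_{\vp\in\TK}\Gamma_\sigma(\xi,\vp)\in[0,\xi^2].
\]

1) We claim that
\begin{equation}\label{hom}
U_\sigma(\xi)=(\xi^+)^2U_\sigma(1)+(\xi^-)^2U_\sigma(-1).
\end{equation}
For constant $\xi$, this holds because $\TK$ is a cone. It follows for $\xi$ with finitely many values because $U_\sigma(\xi)=U_\sigma(c)$ on $\{\xi=c\}$. It extends to all $\xi$ because the conditional Minkowski inequality gives $|U_\sigma(\xi)^{1/2}-U_\sigma(\xi')^{1/2}|\le|\xi-\xi'|$.

2) Switching between two strategies after $\sigma$ on a set in $\F_\sigma$ shows that the family $\Gamma_\sigma(\xi,\cdot)$ is directed downwards. So there are $\vp^n\in\TK$ with $\Gamma_\sigma(\xi,\vp^n)\downarrow U_\sigma(\xi)$, and
\begin{equation}\label{mean}
E[U_\sigma(\xi)]=\inf_{\vp\in\TK}E\Big[\Big(\xi+\int_\sigma^T\vp\,dS\Big)^2\Big].
\end{equation}
Take $\vt\in\TK$, $V=V(x,\vt)$, $\xi=V_\sigma$ and a stopping time $\vr\le\sigma$. The strategies $\vt\one_{\cc{0,\sigma}}+\vp^n\one_{\oc{\sigma,T}}$ are in $\TK$, and so
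\begin{equation}\label{sub}
U_\vr(V_\vr)\le\lim_nE[\Gamma_\sigma(V_\sigma,\vp^n)\mid\F_\vr]=E[U_\sigma(V_\sigma)\mid\F_\vr].
\end{equation}

3) By \eqref{sub} for $\vt=0$, the processes $(U_t(\pm1))$ are submartingales. Their expectations are increasing in $t$, and by \eqref{mean} they are infima of right-continuous functions. Hence they are right-continuous, and we can \emph{define} $L^\pm$ as RCLL versions of $(U_t(\pm1))$. Now \eqref{hom} and \eqref{sub} say that $J(x,\vt)$ is a submartingale for $\vt\in\TK$.

For $\vt\in\TBK$ with approximating sequence $(\vt^n)$, we have $J_t(x,\vt^n)\to J_t(x,\vt)$ in probability. Moreover, $0\le J_t(x,\vt^n)\le E[V_T(x,\vt^n)^2\mid\F_t]$, and these bounds converge in $L^1$. So $J_t(x,\vt^n)\to J_t(x,\vt)$ in $L^1$, and $J(x,\vt)$ is a submartingale as well.

4) Take stopping times $\sigma_n\downarrow\tau$ with finitely many values each, so that $U_{\sigma_n}(x)=q_{\sigma_n}(x)$. By \eqref{sub}, $U_\tau(x)\le\lim_nE[q_{\sigma_n}(x)\mid\F_\tau]=q_\tau(x)$. On the other hand, optional stopping gives $q_\tau(x)\le E[V_T(x,\vt)^2\mid\F_\tau]$ for every competitor $\vt$ in \eqref{problem}. The competitors include $\vp\one_{\oc{\tau,T}}$ for all $\vp\in\TK$. Thus
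\[
q_\tau(x)\le\essinf_{\vt}E[V_T(x,\vt)^2\mid\F_\tau]\le U_\tau(x)\le q_\tau(x).
\]
For $x=\pm1$, this is $L^\pm_\tau=\bar L^\pm(\tau)$. With \eqref{mean}, it also shows that the value of $\Pb(x,\tau)$ is $E[q_\tau(x)]$. For a solution $\tvp$, the submartingale $J(x,\tvp)$ therefore has the same expectation at $\tau$ and at $T$.
\end{proof}

This is all that the main theorem requires. For its corollary, we add $\ve$ to the initial capital. If the wealth is positive, this raises the value by a term of order $\ve$, and a cost of that order can only be paid on paths where the wealth stays positive.

\begin{lemma}\label{survive}
Let $\vt\in\TBK$ and $V=V(x,\vt)$. For a stopping time $\sigma$ and $\ve>0$, put $a:=E[V_T^2\mid\F_\sigma]$ and $F_\ve:=\{V_t>\ve\text{ for all }t\in[\sigma,T]\}$. Then
\begin{equation}\label{shift}
q_\sigma(V_\sigma+\ve)\le a+2\ve\sqrt{a\,P[F_\ve\mid\F_\sigma]}+4\ve^2 .
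\end{equation}
If $\vt$ solves $\Pb(x,\tau)$ and $\sigma\ge\tau$, then
\begin{equation}\label{bound}
P\Big[\inf_{\sigma\le t\le T}(\pm V_t)>0\,\Big|\,\F_\sigma\Big]\ge L^\pm_\sigma\qquad\text{on $\{V_\sigma\gtrless0\}$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\vr:=\inf\{t\ge\sigma\mid V_t\le\ve\}\wedge T$. Then
\[
q_\vr(V_\vr+\ve)\le q_\vr(V_\vr)+2\ve V_T\one_{F_\ve}+4\ve^2 .
\]
Indeed, on $F_\ve$ we have $\vr=T$ and $q_T(y)=y^2$. Off $F_\ve$, either $V_\vr+\ve\le0$, and $q_\vr$ decreases on $(-\infty,0]$, or $0<V_\vr+\ve\le2\ve$. Now condition on $\F_\sigma$. Since $J(x+\ve,\vt)$ and $J(x,\vt)$ are submartingales, Cauchy--Schwarz gives \eqref{shift}.

If $\vt$ is optimal, then $a=V_\sigma^2L^+_\sigma$ on $\{V_\sigma>0\}$. Writing $p$ for the probability in \eqref{bound} with the upper sign, we get from \eqref{shift} that $V_\sigma L^+_\sigma\le V_\sigma\sqrt{L^+_\sigma p}+2\ve$ on this set. Letting $\ve\to0$ yields $p\ge L^+_\sigma$. The lower sign follows by replacing $(S,x)$ with $(-S,-x)$, which exchanges $L^+$ and $L^-$.
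\end{proof}

\section{Local structure of the optimal strategy}\label{sec:ld}

We describe $(S,L^+,L^-)$ by its differential characteristics \cite[II.2.9]{JS}, taken without truncation of jumps and relative to one predictable increasing process $B$ with $B_0=0$. Thus $b^S$ and $b^{L^\pm}$ are the drift rates, $c^S$ and $c^{SL^\pm}$ are the densities of $\langle S^c\rangle$ and $\langle S^c,(L^\pm)^c\rangle$, and $F^{S,L^\pm}(du,dv)\,dB$ compensates the jump measure of $(S,L^\pm)$. Statements about these quantities are meant almost everywhere for $P_B:=P\otimes B$. For $\psi\in\R^d$, set
\begin{align*}
\fg^\pm(\psi):={}&L^\pm_-\psi^\T c^S\psi\pm2\psi^\T\big(L^\pm_-b^S+c^{SL^\pm}\big)\\
&+\int\Big((L^\pm_-+v)\big(\{(1\pm\psi^\T u)^+\}^2-1\big)\mp2L^\pm_-\psi^\T u\Big)F^{S,L^\pm}(du,dv)\\
&+\int(L^\mp_-+v)\{(1\pm\psi^\T u)^-\}^2F^{S,L^\mp}(du,dv),\\
\fg^0(\psi):={}&L^-_-\psi^\T c^S\psi+\int(L^+_-+v)\{(\psi^\T u)^+\}^2F^{S,L^+}(du,dv)\\
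&+\int(L^-_-+v)\{(\psi^\T u)^-\}^2F^{S,L^-}(du,dv).
\end{align*}
The functions $\fg^\pm$ are those of \cite[(4.1)--(4.3)]{CS}, with two integrals merged. We collect all three in a single function of the wealth $y\in\R$ and the position $z\in\R^d$,
\begin{equation}\label{h}
h(y,z):=y^2\big\{b^{L^\pm}+\fg^\pm(z/|y|)\big\}\quad\text{for $y\gtrless0$},\qquad h(0,z):=\fg^0(z).
\end{equation}
Lemma \ref{ito} below shows that $h$ is finite, that it is continuous on $\{y\ne0\}$, and that $h(V_-,\vt)$ is the drift rate of $J(x,\vt)$.

Here is the main theorem. It contains Theorem 4.1 of \cite{CS}, where part 2) is stated for $\tau=0$ and under the assumption that the optimal wealth is $x$ times a stochastic exponential.

\begin{thm}\label{main}
For $x\in\R$ and $\vt\in\TBK$, write $V=V(x,\vt)$ and define the $K$-valued predictable process $\psi:=\one_{\{V_-\ne0\}}\vt/|V_-|+\one_{\{V_-=0\}}\vt$.

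{\bf 1)} The finite variation part of $J(x,\vt)$ is $b^J\sint B$, where
\[
b^J=(V_-^+)^2\big\{\fg^+(\psi)+b^{L^+}\big\}+(V_-^-)^2\big\{\fg^-(\psi)+b^{L^-}\big\}+\one_{\{V_-=0\}}\fg^0(\psi)\ge0 .
\]

{\bf 2)} If $\vt$ solves $\Pb(x,\tau)$, then
\begin{equation}\label{bellman}
b^{L^\pm}=-\min_K\fg^\pm=-\fg^\pm(\psi)\qquad\text{on $\{V_-\gtrless0\}\cap\oc{\tau,T}$.}
\end{equation}
If also $V=x\,\E(\tpsi\sint S)$ for some $\tpsi\in\cL(S)$, then \eqref{bellman} holds with $\pm\tpsi$ in place of $\psi$.
\end{thm}

\begin{proof}
1) The stated expression is $h(V_-,\vt)$. It is the drift rate by Lemma \ref{ito}, and it is nonnegative because $J(x,\vt)$ is a submartingale.

2) We show that outside one $P_B$-null set,
\begin{equation}\label{ineq}
b^{L^\pm}+\fg^\pm(z)\ge0\qquad\text{for all $z\in K$.}
\end{equation}
With $\psi^k$ from \eqref{castaing}, the strategies $\vt^{k,n}:=\psi^k\one_{\{|\psi^k|\le n\}}\one_{\cc{0,\tau_n}}$ are in $\TK$. By step 1), we have outside one null set that
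\[
h\big(r+(\vt^{k,n}\sint S)_-,\,\vt^{k,n}\big)\ge0\qquad\text{for all $k,n$ and \emph{all rational initial capitals} $r$.}
\]
Fix $(\omega,t)$ outside that set, fix $k$, and take $n$ so large that $\vt^{k,n}_t(\omega)=\psi^k_t(\omega)$. As $r$ varies, the first argument of $h$ runs through a dense subset of $\R$. By continuity, $h(\pm1,\psi^k)\ge0$ at $(\omega,t)$. The points $\psi^k_t(\omega)$ are dense in $K(\omega,t)$, and so \eqref{ineq} follows.

3) If $\vt$ solves $\Pb(x,\tau)$, then $h(V_-,\vt)=0$ on $\oc{\tau,T}$ by part 3) of Proposition \ref{mop}. So $z=\psi$ gives equality in \eqref{ineq} on $\{V_-\gtrless0\}\cap\oc{\tau,T}$, which is \eqref{bellman}. If $V=x\,\E(\tpsi\sint S)$, the integrand $V_-\tpsi$ generates the same $V$ and $J$. Lemma \ref{ito} then also gives $h(V_-,V_-\tpsi)=0$ on $\oc{\tau,T}$, and $V_-\tpsi/|V_-|=\pm\tpsi$ on $\{V_-\gtrless0\}$.
\end{proof}

The theorem describes $L^+$ or $L^-$ only where the optimal wealth has the matching sign. The next result removes this restriction and gives the optimal strategy in feedback form. It contains Corollary 4.2 of \cite{CS}, which assumes that every $\Pb(x,\tau)$ has a solution.

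\begin{cor}\label{cor}
Assume that $L^\pm$ and $L^\pm_-$ are strictly positive.

{\bf 1)} If $\Pb(1,s)$ and $\Pb(-1,s)$ have solutions for all rational $s\in[0,T)$, then
\[
b^{L^+}=-\min_K\fg^+\qquad\text{and}\qquad b^{L^-}=-\min_K\fg^-\qquad\text{$P_B$-a.e.}
\]

{\bf 2)} Let $\tvp$ solve $\Pb(x,\tau)$ and put $V=V(x,\tvp)$. The processes $\tpsi^\pm:=\one_{\{V_-\gtrless0\}}\tvp/|V_-|$ are in $\cL(S)$ and minimise $\fg^\pm$ over $K$ on $\{V_-\gtrless0\}\cap\oc{\tau,T}$. Moreover,
\begin{equation}\label{sde}
dV_t=\big(V_{t-}^+\tpsi^+_t+V_{t-}^-\tpsi^-_t\big)\one_{\oc{\tau,T}}\,dS_t,\qquad V_0=V_\tau=x,
\end{equation}
and $\tvp=(V_-^+\tpsi^++V_-^-\tpsi^-)\one_{\oc{\tau,T}}$, where we identify strategies with the same integral.
\end{cor}

\begin{proof}
1) Let $V^{(s)}$ be an optimal wealth for $\Pb(1,s)$. By Theorem \ref{main}, the equation for $L^+$ holds a.e.\ outside the predictable set
\[
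N:=\oc{0,T}\setminus\bigcup_{s\in\mathbb{Q}\cap[0,T)}\big(\{V^{(s)}_->0\}\cap\oc{s,T}\big).
\]
If $\inf_tV^{(s)}_t>0$, then $N$ does not meet $(s,T]$. By \eqref{bound}, Lemma \ref{azema} therefore applies with $\ell=L^+$, and so $N$ is evanescent. The equation for $L^-$ follows by symmetry.

2) Minimality is \eqref{bellman}. Let $\zeta:=\inf\{t\ge\tau\mid V_t=0\}\wedge T$. After $\tau$, the process $J(x,\tvp)$ is a nonnegative martingale and hence absorbed at $0$. Since $L^\pm>0$, the same is true of $V$. So $V$ is constant on $\cc{\zeta,T}$, and $\tvp$ has the same integral as $\tvp\one_{\oc{\tau,\zeta}}$.

Now consider $N:=\{V_-=0\}\cap\oc{\tau,\zeta}$ and argue on $\{s\ge\tau\}$. If $V_s=0$, then $\zeta\le s$ and $N$ does not meet $(s,T]$. If $V_s\ne0$, then \eqref{bound} for $\sigma=s\vee\tau$ shows that $N$ does not meet $(s,T]$ with conditional probability at least $L^+_s\wedge L^-_s$. So Lemma \ref{azema} applies with $\ell=(L^+\wedge L^-)\one_{\cc{\tau,T}}$, and $N$ is evanescent.

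Thus $V_t\ne0$ for $t\in[\tau,\zeta)$ and $V_{t-}\ne0$ for $t\in(\tau,\zeta]$. The left-continuous process $\one_{\oc{\tau,\zeta}}/|V_-|$ therefore has bounded paths and is locally bounded. Hence $\tpsi^\pm\in\cL(S)$. Finally, $V_-^+\tpsi^++V_-^-\tpsi^-=\tvp\one_{\oc{\tau,\zeta}}$, which gives the remaining assertions.
\end{proof}

This completes the proof of the results from \cite{CS}, up to Lemma \ref{ito}. Because \eqref{shift} holds for all strategies, it also yields a version of the drift equations that needs no assumptions.

\begin{prop}\label{free}
Whether or not optimal strategies exist, $b^{L^\pm}=-\inf_K\fg^\pm$ on $\{L^\pm_->0\}$.
\end{prop}

\begin{proof}
By symmetry, we treat $L^+$. The process $\delta:=b^{L^+}+\inf_k\fg^+(\psi^k)=b^{L^+}+\inf_K\fg^+$ is predictable, and $0\le\delta\le b^{L^+}$ by \eqref{ineq} and $\fg^+(0)=0$. Put $D:=\delta\sint B$, fix $s$ and let $F:=\{D_T=D_s\}$. The proof of Proposition \ref{mop} provides $\vt^n\in\TK$, vanishing on $\cc{0,s}$, with $a_n:=E[V_T(1,\vt^n)^2\mid\F_s]\downarrow L^+_s$. On $F^n_\ve:=\{V(1,\vt^n)>\ve\text{ on }[s,T]\}$, the nonnegative drift rate of $J(1,\vt^n)$ is at least $\ve^2\delta$ after time $s$. Hence
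\[
\ve^2E\big[(D_T-D_s)\one_{F^n_\ve}\big]\le E[a_n-L^+_s]\longrightarrow0,
\]
and so $P[F^n_\ve\setminus F]\to0$. Letting $n\to\infty$ in \eqref{shift} gives
\[
(1+\ve)^2L^+_s\le L^+_s+2\ve\sqrt{L^+_s\,P[F\mid\F_s]}+4\ve^2,
\]
and $\ve\to0$ yields $P[F\mid\F_s]\ge L^+_s$. The set $N$ of all $(\omega,t)\in\oc{0,T}$ with $D_t>D_r$ for every rational $r\in[0,t)$ is predictable and carries $dD$. On $F$, it does not meet $(s,T]$. By Lemma \ref{azema}, $L^+_-=0$ on $N$, and so $\delta=0$ a.e.\ on $\{L^+_->0\}$.
\end{proof}

The restriction to $\{L^\pm_->0\}$ cannot be dropped. For $S_t=t$ and $K=\R$, we have $L^\pm=\one_{\cc{T}}$, so that $b^{L^\pm}_T>0$ although $\fg^\pm\equiv0$.

\section{Proof of the drift formula}\label{sec:pr}

It remains to compute the drift of $J$. Since $S$ is locally square-integrable and $L^\pm$ are bounded, $\int(|u|^2+v^2)F^{S,L^\pm}(du,dv)$ is $B$-integrable \cite[II.2.29]{JS}. We choose versions of the characteristics such that, for every $(\omega,t)$, this integral is finite and $F^{S,L^\pm}$ is carried by $\{0\le L^\pm_-+v\le1\}$.

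\begin{lemma}\label{ito}
The predictable function $h$ in \eqref{h} is finite, and it is continuous in $(y,z)$ on $\{y\ne0\}$. Let $\vt\in\cL(S)$ and $V=V(x,\vt)$. If $J:=q(V)$ is a special semimartingale, then its finite variation part is $h(V_-,\vt)\sint B$.
\end{lemma}

\begin{proof}
The process $J$ is the sum of two terms $\ell f(V)$. In the first, $\ell=L^+$, $f(y)=(y^+)^2$ and $f''=2\cdot\one_{(0,\infty)}$. In the second, $\ell=L^-$, $f(y)=(y^-)^2$ and $f''=2\cdot\one_{(-\infty,0]}$. It\^o's formula holds in its usual form for functions with an absolutely continuous derivative \cite[Theorem IV.71]{P04}. Together with the product rule, it gives
\begin{align}
d\big(\ell f(V)\big)={}&f(V_-)\,d\ell+\ell_-f'(V_-)\,dV+f'(V_-)\,d\langle V^c,\ell^c\rangle\nonumber\\
&+\tfrac12\ell_-f''(V_-)\,d\langle V^c\rangle+W(V_-,\vt;\Delta S,\Delta\ell),\label{product}
\end{align}
where the last term is summed over the jumps and
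\[
W(y,z;u,v):=(\ell_-+v)\big\{f(y+z^\T u)-f(y)\big\}-\ell_-f'(y)z^\T u .
\]
If $0\le\ell_-+v\le1$, then $|f(y+w)-f(y)-f'(y)w|\le w^2$ and $|f'(y)|\le2|y|$ imply
\begin{equation}\label{W}
|W(y,z;u,v)|\le(|z|^2+|y||z|)(|u|^2+v^2).
\end{equation}
By dominated convergence, the function
\begin{align*}
H_{f,\ell}(y,z):={}&f(y)b^\ell+f'(y)z^\T(\ell_-b^S+c^{S\ell})+\tfrac12\ell_-f''(y)z^\T c^Sz\\
&+\int W(y,z;u,v)F^{S,\ell}(du,dv)
\end{align*}
is therefore finite, and continuous on $\{y\ne0\}$. The sum of the two functions $H_{f,\ell}$ is positively homogeneous of degree two in $(y,z)$. It equals $b^{L^\pm}+\fg^\pm(z)$ at $y=\pm1$ and $\fg^0(z)$ at $y=0$. So this sum is $h$.

Now integrate $\one_{\{|\vt|\le n\}}$ against \eqref{product}. As $V_-$ is locally bounded, so are the resulting integrands for $\ell$ and $S$, and by \eqref{W} the jump sum has locally integrable variation. Compensating term by term shows that $\one_{\{|\vt|\le n\}}\sint J$ has finite variation part $\big(\one_{\{|\vt|\le n\}}h(V_-,\vt)\big)\sint B$. If $J$ is special with finite variation part $A^J$, this equals $\one_{\{|\vt|\le n\}}\sint A^J$, and we let $n\to\infty$.
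\end{proof}

\section{Related work}\label{sec:lit}

\subsection{The original proof}

The setting, the processes $L^\pm$, the functions $\fg^\pm$, and the plan of combining martingale optimality with It\^o's formula are all due to Czichowsky and Schweizer \cite{CS}. Our Lemma \ref{ito} is their computation (Lemmas 5.1 and 5.2 there), shortened by the use of homogeneity. The remaining arguments differ in three places.

In \cite{CS}, dynamic programming is done in $\TBK$. This requires two stability properties of that set (Lemma 2.18) and a two-sided proof by contradiction, based on Egorov's theorem, for the form of the value function (Proposition 3.1). Here the Lipschitz bound behind \eqref{hom} and one $L^1$-limit take the place of both.

To obtain \eqref{ineq}, the proof in \cite{CS} assumes that it fails and selects a violating direction measurably. It then attaches a stochastic exponential to the optimal strategy, stopping and shrinking several times to keep the wealth positive and the strategy admissible. Step 2) in the proof of Theorem \ref{main} replaces all of this. It does not involve the optimal strategy, and this is why the assumption $V=x\,\E(\tpsi\sint S)$ is no longer needed.

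For their Corollary 4.2, the authors derive first-order conditions and an auxiliary martingale (Lemma 3.3), and from these the exponential form of the optimal wealth (Lemma 3.5). That the drift equations then hold everywhere is explained there by restarting the wealth. We obtain both the integrability of $\tpsi^\pm$ and the global validity of the equations from the single bound \eqref{bound}.

\subsection{Other sources}

The opportunity process and the idea of restarting the optimal wealth come from \v Cern\'y and Kallsen \cite{CK07}, who treat the unconstrained case; \v Cern\'y and Czichowsky \cite{CC} extend that theory to minimal assumptions. The directedness argument in Proposition \ref{mop} is standard in stochastic control \cite{EK81}. Jeanblanc, Mania, Santacroce and Schweizer \cite{JMSS} run it on $\Theta$ for the unconstrained problem. They also use homogeneity for random initial wealth and deterministic starting times, and they pass the submartingale inequality to a larger class of strategies by approximation.

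Viewing the value function as a random field in the initial capital is familiar from backward stochastic PDEs; see Mania and Tevzadze \cite{MT}. Nutz \cite{N12} derives a pointwise Bellman equation for constrained power utility, assuming that an optimal strategy exists. The Cauchy--Schwarz step in Lemma \ref{survive} is a relative of the argument of Delbaen and Schachermayer \cite{DS96} which underlies Lemma 3.5 of \cite{CS}.

A different route is to solve the equations for $L^\pm$ directly as backward stochastic differential equations. This is done by Hu and Zhou \cite{HZ} in a Brownian model, and by Hu, Shi and Xu \cite{HSX} in a Brownian--Poisson model. Those results do not cover general semimartingales. We know of no earlier proof of Theorem \ref{main} in this generality other than that in \cite{CS}, and of no earlier statement of \eqref{bound} or Proposition \ref{free} in this setting.

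\end{document}
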